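# A Sharp Threshold between Input Robustness and Data Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A client in federated learning releases a gradient $g(x)$, possibly distorted, and an attacker tries to reconstruct $x$. Analyses of this game assume that $g$ is bi-Lipschitz and, separately, that the attacker's optimizer succeeds. We determine when the first assumption alone forces leakage. Let $\kappa$ be the ratio of the upper and lower Lipschitz constants. For Gaussian or uniform binary data, the threshold is $\kappa=2$. If $\kappa<2$, an affine decoder trained on $O(d)$ examples explains a constant fraction of the variance of $x\in\mathbb R^d$. This holds for every model, and for every defense whose distortion is a small enough constant fraction of the signal. If $\kappa>2$, there are a public map and a defense of arbitrarily small relative distortion against which every efficient attacker does almost no better than blind guessing. The attack is unconditional. The defense can be built from any subexponentially secure injective one-way function, and some form of one-wayness is necessary for it.

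## 1 Introduction

Gradients and learned representations can reveal the data from which they were computed [3, 4]. The effect of input robustness on this risk is unsettled. Privacy mechanisms can certify robustness [7], yet adversarially trained networks have been found easier to invert than ordinary ones [5, 6].

Zhang and Chen [1] study the question for gradient maps satisfying
$$c_a\|x-x'\|\le\|g(x)-g(x')\|\le c_b\|x-x'\|.$$
The upper bound is input robustness, and the lower bound keeps different inputs distinguishable. They relate reconstruction error to the distortion added by the protector, assuming that the attacker solves gradient matching with sublinear regret. An unbounded attacker can always invert such a map up to the noise level. What remains open is whether robustness makes the data available to an *efficient* attacker, or whether a robust release can be private at almost no distortion.

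We answer this in terms of $\kappa=c_b/c_a$. There are three results.

- **First**, every map with $\kappa<2$ leaks (Theorem 4.1). The attack is affine and needs no description of the model or the defense.
- **Second**, the constant 2 is optimal (Theorem 4.2). From a generic one-way function we construct maps with $\kappa$ arbitrarily close to 2 for which arbitrarily small relative distortion defeats all efficient reconstruction. This is the main technical result. It rests on a probabilistically checkable proof (PCP) whose three-bit parity checks form a code with optimal bi-Lipschitz constants.
- **Third**, a hardness assumption cannot be avoided (Proposition 4.3).

Section 2 discusses earlier work, and Section 3 describes the attacker and the protector. Section 4 gives the measurements, assumptions and theorems, and Section 5 concludes. The proofs are in the appendices. Table 1 collects the notation.

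**Table 1: Notation**

| Notation | Meaning |
|---|---|
| $X\in\mathcal X\subseteq\mathbb R^d$ | private data |
| $g:\mathcal X\to\mathbb R^m$ | gradient map |
| $W$, $\hat X$ | released vector and reconstruction |
| $c_a,\ c_b,\ \kappa$ | lower and upper Lipschitz constants, and their ratio |
| $\Delta,\ \delta$ | absolute and relative distortion |
| $\epsilon_p$ | privacy leakage |

## 2 Related Work

### 2.1 Reconstruction Attacks

Gradient matching [3, 4] and learned decoders [9] are effective in experiments. Wang, Lee and Lei [8] prove reconstruction guarantees for particular wide networks. Liu, Giannella and Kargupta [10] attack exact isometries using known input–output pairs. Our attack also uses such pairs, but it covers arbitrary nonlinear maps. Its analysis compares distortion with Fourier weights, a method familiar from metric embeddings [25].

### 2.2 Limits on Reconstruction

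The no-free-lunch theorem of [2] and the reconstruction bounds of [11, 12, 13] are information-theoretic. No bound of that kind can protect a bi-Lipschitz release as the distortion tends to zero. Inverting a network is NP-hard in the worst case [14], but this does not protect typical inputs.

The closest constructions come from local cryptography [15, 16, 17], where an input bit influences few output bits. Their security rests on specific conjectures about random constraint systems or codes. We take from them the idea of using sparse parities. To our knowledge, neither the threshold nor a construction from a generic assumption was known.

**Table 2: Results on reconstruction**

| Reference | Maps | Attacker | Conclusion |
|---|---|---|---|
| [1] | bi-Lipschitz | assumed to have low regret | privacy grows with distortion |
| [8], [10] | particular networks, isometries | efficient | reconstruction |
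| [11, 12, 13] | noisy releases | unbounded | error bounds from the noise |
| [15, 16, 17] | local maps | efficient | security from specific conjectures |
| This paper | all maps with $\kappa<2$ | affine | constant leakage |
| This paper | explicit maps with $\kappa\le2+\beta$ | efficient | leakage and relative distortion at most $\beta$ |

### 2.3 Probabilistically Checkable Proofs

Our construction borrows several tools:

- tensor encodings of circuits [20], the low-degree test [26], and its conversion to list decoding [29];
- Håstad's three-query test [19] and multilayered label cover [21];
- an expansion argument for agreement tests [23], and averaging over windows of random scale [24];
- masking by a codeword, as in fuzzy commitment [18].

Khot's quasi-random PCP [22] also controls how queries meet large sets of proof positions. We need a different property: *every* change to a string, small or large, must change a proportional number of checks, with the best possible constants.

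## 3 Reconstruction Attack and Defense Framework

We follow the single-release setting of [1]. The model parameter $\theta$ is fixed, and $g(x)=\nabla_\theta\mathcal L(\theta,x)$. Every map arises this way up to translation, even from a strongly convex loss: take $\mathcal L=\frac12\|\theta+g(x)\|^2$. The results therefore also apply to released embeddings.

### 3.1 Attack Model

**Attacker's objective.** The attacker seeks an estimate $\hat X$ close to $X$ in Euclidean norm.

**Attacker's capability.** The attacker is passive. It is *efficient* if it is a randomized circuit of size polynomial in $d$ and $m$. Real numbers are handled to polynomially many bits.

**Attacker's knowledge.** Our attack uses only the constants $c_a,c_b$, a bound on the distortion, and independent examples $(X_i,g(X_i))$. Our defense allows the attacker to know the prior, $g$ and the protector's algorithm.

### 3.2 Protection Model

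**Protector's objective.** The protector wants to release $W$ close to $g(X)$ while preventing reconstruction.

**Protector's capability.** The protector sees $X$ and uses fresh private randomness. It shares no key with the recipient.

## 4 Theoretical Threshold between Data Privacy and Input Robustness

### 4.1 Measurements of Privacy and Robustness

We use a squared version of the leakage in [1], normalized so that the guess $\hat X=0$ scores zero.

**Definition 4.1 (Privacy Leakage).** The leakage to an attacker is
$$\epsilon_p=1-\frac{\mathbb E\|\hat X-X\|^2}{\mathbb E\|X\|^2}.$$

**Definition 4.2 (Condition Number).** The map $g$ has condition number at most $\kappa=c_b/c_a$ if
$$c_a\|x-x'\|\le\|g(x)-g(x')\|\le c_b\|x-x'\|\qquad\text{for all }x,x'\in\mathcal X.$$

**Definition 4.3 (Distortion).** The distortion is $\Delta=(\mathbb E\|W-g(X)\|^2)^{1/2}$. The relative distortion is $\delta=\Delta/(c_b\sqrt d)$.

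**Remark.** An input perturbation of norm $r$ moves the gradient by at most $c_br$. Thus $\kappa$ measures input robustness in a way that rescaling $g$ cannot improve.

### 4.2 Technical Assumptions

**Assumption 4.1 (Prior).** One of the following holds.

- *Binary prior:* $X$ is uniform on $\mathcal X=\{\pm1\}^d$.
- *Gaussian prior:* $X$ is $N(0,I_d)$ conditioned on a set $\mathcal X$ of probability $1-o(1)$ as $d\to\infty$. The choice $\mathcal X=\mathbb R^d$ is allowed.

**Assumption 4.2 (One-Way Function).** There are $c_0>0$ and a polynomial-time family of injective functions $\mathsf F:\{0,1\}^n\to\{0,1\}^{\mathrm{poly}(n)}$ with the following property. For all large $n$, no circuit of size $2^{n^{c_0}}$ recovers a uniform $w$ from $\mathsf F(w)$ with probability at least $1/n$.

**Remark.** Only Theorem 4.2 uses Assumption 4.2. The function $\mathsf F$ need not have any locality, continuity or tolerance to noise.

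### 4.3 Reconstruction below the Threshold

**Theorem 4.1 (Robustness Forces Leakage).** Fix $1\le\kappa<2$ and put
$$\lambda=\frac{4-\kappa^2}{3\kappa^2},\qquad \nu=\begin{cases}\lambda&\text{for the Gaussian prior,}\\ \lambda^{3/2}/12&\text{for the binary prior.}\end{cases}$$
For all $0\le\delta<\nu$ and $\zeta\in(0,1)$, an efficient attacker learns an affine decoder from $O(d/\zeta^2)$ examples and achieves
$$\epsilon_p\ge\Big(\frac{\nu-\delta}{1+\delta}\Big)^2-\zeta-o(1).$$
This holds for every $g$ with condition number at most $\kappa$ and every protector with relative distortion at most $\delta$.

Below the threshold, vanishing leakage therefore requires distortion of the same order as the signal. For Gaussian data, the guaranteed leakage tends to 1 as $\kappa\to1$ and $\delta,\zeta\to0$. The proof is in Appendix A.

### 4.4 Privacy above the Threshold

**Theorem 4.2 (Robustness with Privacy at Small Distortion).** Suppose Assumption 4.2 holds, and let $\beta\in(0,1)$. For an infinite sequence of dimensions $d$, and for the binary prior as well as for a Gaussian prior with an explicit set $\mathcal X$, there are a map $g$ and a protector, both computable in time $\mathrm{poly}(d)$, such that:

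1. $g$ has condition number at most $2+\beta$.
2. $\|W-g(x)\|\le\beta c_b\sqrt d$ for every $x\in\mathcal X$ and every outcome of the protector's coins.
3. Every efficient attacker satisfies, for all large $d$ in the sequence,
$$\Pr\big[\|\hat X-X\|^2\le(1-\beta)\|X\|^2\big]\le\beta\qquad\text{and}\qquad\epsilon_p\le\beta.$$

For $\hat X\in\mathcal X$ we have $\|g(\hat X)-W\|\ge c_a\|\hat X-X\|-\|W-g(X)\|$. So for small $\beta$, efficient gradient matching stays far above the noise level on these maps. Success of the attacker's optimizer, which [1] assumes, does not follow from the bi-Lipschitz condition for any $\kappa>2$.

The constant has a short explanation. If two unit vectors have inner product $t$, their third tensor powers have inner product $t^3$. Squared distance is then multiplied by
$$\frac{1-t^3}{1-t}=1+t+t^2\in[3/4,\,3],$$
which gives condition number 2. Theorem 4.1 shows that any better map has a large linear component. Theorem 4.2 achieves the same constants with parities whose approximate solution would invert $\mathsf F$. The proof is in Appendix B.

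### 4.5 Necessity of a Computational Assumption

**Proposition 4.3.** Under the binary prior, suppose that $\|W-g(x)\|\le\delta c_b\sqrt d$ always holds. Then every input that can produce the observed $W$ lies within distance $2\kappa\delta\sqrt d$ of $X$. In particular, if conclusions 1–3 of Theorem 4.2 hold with $\beta\le1/10$, then no efficient algorithm inverts the map $(x,\text{coins})\mapsto W$ with probability greater than $\beta$.

Appendix C proves this. It also gives a simpler defense under a specific hardness conjecture.

## 5 Conclusions

For Gaussian and binary data, input robustness forces efficient reconstruction when $\kappa<2$. Under a generic cryptographic assumption, it ceases to do so when $\kappa>2$. The trade-off between privacy and distortion thus binds even against affine attackers on one side of the threshold, and can disappear against all efficient attackers on the other.

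The results have limits. The map in Theorem 4.2 is designed rather than trained, and its constants are far from practical. It prevents reconstruction but does not hide every property of the input. We have not determined the behavior at $\kappa=2$, the optimal leakage for $1<\kappa<2$, or the threshold for other priors.

## Appendix A. Analysis for Theorem 4.1

Rescale so that $c_b=1$ and $c_a=1/\kappa$.

For the Gaussian prior, use Kirszbraun's theorem to extend $g$ to a 1-Lipschitz map on $\mathbb R^d$, and translate so that $g(0)=0$. The squared norms and inner products of $X$, $X'$ and their images used below are then $O(\|X\|^2+\|X'\|^2)$, so their second moments are $O(d^2)$. By Cauchy–Schwarz, discarding an event of probability $o(1)$ changes their expectations by $o(d)$. We may therefore calculate under $N(0,I_d)$, and we omit these errors.

Write $A=\mathbb E[g(X)X^\top]$, and let $\|A\|_*$ be the sum of its singular values.

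**Lemma A.1.** We have $\mathbb E\|g(X)-\mathbb Eg\|^2\le d$ and $\|A\|_F^2\ge\lambda d$.

*Proof.* Expand $g$ in Hermite polynomials or Fourier characters. Let $\alpha_kd$ be the squared $L^2$ norm of the part of degree $k$, so that $\alpha_1d=\|A\|_F^2$. For a standard $t$-correlated pair $(X,X')$,
$$\frac{\mathbb E\|g(X)-g(X')\|^2}{\mathbb E\|X-X'\|^2}=\sum_{k\ge1}\alpha_k\frac{1-t^k}{1-t}.$$
Letting $t\uparrow1$ gives $\sum_kk\alpha_k\le1$, which proves the first claim.

Now take $t=-1/2$. The coefficient of $\alpha_k$ equals $1$, $1/2$ and $3/4$ for $k=1,2,3$, and is less than 1 for $k\ge4$. It is thus at most $k/4$ for every $k\ge2$. Hence
$$\kappa^{-2}\le\alpha_1+\tfrac14(1-\alpha_1),$$
which is $\alpha_1\ge\lambda$. ∎

**Lemma A.2.** We have $\|A\|_*\ge\nu d$.

*Proof.* In the Gaussian case, integration by parts shows that $A$ is the expected Jacobian of $g$. So $\|A\|_{\rm op}\le1$, and $\|A\|_*\ge\|A\|_F^2\ge\lambda d$.

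In the binary case the operator norm need not be bounded. Let $P$ be an orthogonal projection of rank $r$, and put $Z=P(g(X)-\mathbb Eg)$ and $V=\mathbb E\|Z\|^2$. We claim that $V\le4\sqrt{rd}$.

Assume $V>0$. Let $Y$ be $Z$ plus independent Gaussian noise of covariance $(V/r)P$. The capacity bound for the Gaussian channel gives $I(X;Y)\le r/2$. The estimator $Y/2$ of $Z$ has mean squared error $V/2$, so $\mathbb E\|\mathbb E[Z\mid Y]\|^2\ge V/2$.

Marton's inequality [28] couples any law $Q$ on the cube to the uniform law with expected Hamming distance at most $\sqrt{d\,\mathrm{KL}(Q\|\mathrm{unif})/2}$. Apply it to the law of $X$ given $Y$. Squared Euclidean distance is four times Hamming distance, and $g$ is 1-Lipschitz. By Jensen's inequality,
$$V/2\le4\sqrt{d\,I(X;Y)/2}\le2\sqrt{rd}.$$
This proves the claim.

Suppose that exactly $r$ singular values of $A$ exceed $\tau$, and project onto their left singular vectors. Their squares sum to at most $V\le4\sqrt{rd}$. Thus $r\le16d/\tau^4$, and that sum is at most $16d/\tau^2$. Choose $\tau^2=32/\lambda$. The squares of the remaining singular values then sum to at least $\lambda d/2$, so
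$$\|A\|_*\ge\frac{\lambda d}{2\tau}\ge\frac{\lambda^{3/2}d}{12}.\qquad∎$$

*Proof of Theorem 4.1.* From $2n$ examples, with $n\ge d$, compute the empirical mean $\hat b$ of $g$ and the matrix
$$\hat A=\frac1{2n}\sum_{i=1}^n\big(g(X_i)-g(X_i')\big)(X_i-X_i')^\top.$$
Both estimates are unbiased, with $\mathbb E\|\hat b-\mathbb Eg\|^2\le d/n$ and $\mathbb E\|\hat A-A\|_F^2=O(d^2/n)$. The matrix $\hat A-A$ has rank at most $d$, so $\mathbb E\|\hat A-A\|_*=O(d\sqrt{d/n})$.

Let $U$ be the polar factor of $\hat A$. Then $\|U\|_{\rm op}\le1$ and $\langle U,A\rangle\ge\|A\|_*-2\|\hat A-A\|_*$. Put $Y=U^\top(W-\hat b)$. The two lemmas and Cauchy–Schwarz give
$$\mathbb E\langle Y,X\rangle\ge\big(\nu-\delta-O(\sqrt{d/n})\big)d,\qquad \mathbb E\|Y\|^2\le\big(1+\delta+n^{-1/2}\big)^2d.$$
Output $\hat X=tY$ with $t=(\nu-\delta)/(1+\delta)^2$. Then
$$\epsilon_p=\frac{2t\,\mathbb E\langle Y,X\rangle-t^2\,\mathbb E\|Y\|^2}{d}\ge\Big(\frac{\nu-\delta}{1+\delta}\Big)^2-O(\sqrt{d/n}).$$
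Taking $n=O(d/\zeta^2)$ completes the proof. ∎

## Appendix B. Analysis for Theorem 4.2

We encode each $w\in\{0,1\}^n$ as a sign vector $x^w$, and construct one fixed list of three-bit parities with three properties.

- Almost all parities of $x^w$ can be computed from $\mathsf F(w)$.
- The parity map has condition number close to 2.
- Any vector correlated with $x^w$ reveals $w$.

The protector will use $x^w$ as a mask.

### B.1 Cited Results

Let $\mathbb F$ be the field of prime order $q$. The *agreement* of two functions is the fraction of points at which they are equal. We use the Schwartz–Zippel lemma and the following two theorems.

**Low-degree test [26].** For all $D$ and $\varepsilon>0$ there are $\varepsilon'>0$ and $q_0$ such that the following holds for all $q\ge q_0$ and all $N$. Let $a:\mathbb F^N\to\mathbb F$. Suppose that its best agreement with a univariate polynomial of degree at most $D$ on a random line has expectation at least $\varepsilon$. Then $a$ has agreement at least $\varepsilon'$ with a polynomial of total degree at most $D$.

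**List decoding [27].** There is an absolute constant $C_0$ such that the following holds whenever $\varepsilon>C_0\sqrt{D/q}$. Given the table of $a:\mathbb F^N\to\mathbb F$, a randomized algorithm running in time $\mathrm{poly}(q^N)$ outputs a list of tables. Each polynomial of degree at most $D$ having agreement at least $\varepsilon$ with $a$ is on the list with probability at least $1/2$.

All parameters other than $n$ and the sizes derived from it are constants. We always take $n$ sufficiently large.

### B.2 Encoding the One-Way Function

**Lemma B.1.** There is a constant $D$ such that the following objects exist for every fixed prime $q>5D$, with $N\to\infty$ and $N=o(n^{c_0})$:

- polynomials $T_w$ on $\mathbb F^N$ of degree at most $D$, one for each $w\in\{0,1\}^n$;
- a test that draws a uniform seed $\rho\in\mathbb F^{O(N)}$ and reads a polynomial at eight points $z_1(\rho),\dots,z_8(\rho)$.

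They are computable in time $\mathrm{poly}(n)$, the string $w$ can be read from $T_w$, and the following hold.

1. Each $T_w$ always passes, and $T_w(z_1(\rho))$ is efficiently computable from $\rho$ and $\mathsf F(w)$.
2. Every other polynomial of degree at most $D$ passes with probability at most $5D/q$.
3. If $w\ne w'$, then $\Pr_\rho[T_w(z_1)=T_{w'}(z_1)]\le D/q$.

*Proof.* Take a NAND circuit for $\mathsf F$ with $S=\mathrm{poly}(n)$ wires. Let $k=\lceil(2S)^{1/(D-1)}\rceil+2$ and $I=\{0,\dots,k-1\}^D$. Write $0$ for the all-zero index. Let $\omega^w\in\mathbb F^I$ have $\omega_0=1$, hold the wire values at other indices with first digit 0, and be zero elsewhere.

Define quadratic forms $Q_l(\omega)=\sum_{i,j}C_{l,i,j}\,\omega_i\omega_j$ for $l\in I$ as follows.

- $Q_0=\omega_0^2$.
- The forms whose index has first digit 1 express that the inputs are Boolean, the gates are correct, and the unused coordinates with first digit 0 vanish. They are made homogeneous using $\omega_0$.
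- The forms whose index has first digit 2 include $\omega_0\omega_i$ for each output wire $i$.
- All remaining forms are zero.

Group the five indices of a tensor in $(\mathbb F^I)^{\otimes5}$ digit by digit. This identifies the tensor with a multilinear form on $(\mathbb F^{k^5})^D$. Put $T_w=C\otimes\omega^w\otimes\omega^w$ and $N=Dk^5$. For large enough $D$, we have $N=o(n^{c_0})$.

For $a^1,\dots,a^5\in(\mathbb F^k)^D$, let $\langle a^1,\dots,a^5\rangle$ be the point whose $j$-th component is $a^1_j\otimes\dots\otimes a^5_j$. Let $o=(e_0,\dots,e_0)$. For $a\in(\mathbb F^k)^D$, obtain $\tilde a$ by zeroing every entry of $a_1$ except entry 0. For $b\in\{1,2\}$, first replace $a_1$ by $e_b$, and then let $\partial_b(a)$ be the point with components
$$\sum_{i,i'}a_j\otimes e_i\otimes e_{i'}\otimes e_i\otimes e_{i'},\qquad j=1,\dots,D.$$
For $T=C\otimes\omega\otimes\omega$, the value $T(\partial_b(a))$ is a multilinear polynomial in $a_2,\dots,a_D$. Its coefficients are the numbers $Q_l(\omega)$ for the indices $l$ with first digit $b$.

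The test reads $T$ at $z_1=\partial_2(a)$. It checks the following identities at uniformly random arguments, viewing $C$ as a multilinear form:
$$T(\lambda_1Y_1,\dots,\lambda_DY_D)=\lambda_1\cdots\lambda_D\,T(Y),\qquad T\langle o,o,o,o,o\rangle=1,$$
$$T\langle a^1,\dots,a^5\rangle=C(a^1,a^2,a^3)\;T\langle o,o,o,o,\tilde a^4\rangle\;T\langle o,o,o,o,\tilde a^5\rangle,\qquad T(\partial_1(a))=0.$$
This uses eight points in all. Each $T_w$ satisfies the identities.

Conversely, suppose that $T$ satisfies them as polynomial identities. The first makes $T$ a multilinear form. Put $\omega_i=T_{0,0,0,0,i}$ if $i$ has first digit 0, and $\omega_i=0$ otherwise. The next two identities give $\omega_0=1$ and $T=C\otimes\omega\otimes\omega$. The last gives $\omega=\omega^w$ for some $w$. Each identity has degree at most $5D$, so Schwartz–Zippel proves item 2.

The coefficients of $T_w(\partial_2(a))$ are the bits of $\mathsf F(w)$, padded with zeros. This completes item 1. Injectivity of $\mathsf F$ gives item 3. ∎

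### B.3 Views and Labels

Fix an integer $L$ and $\gamma\in(0,1)$, to be chosen later, and assume $q\ge2/\gamma^2$. Put $n_0=1$ and $n_{i+1}=\lceil3n_i^2/\gamma^2\rceil$.

A *view* $v$ in layer $i\in\{0,\dots,L-1\}$ consists of $n_i$ seeds, $n_i$ *free points* in $\mathbb F^N$, and a tag. Tags serve only to equalize the sizes of the layers. Let $M_v:\mathbb F^{9n_i}\to\mathbb F^N$ be the linear map sending the basis vectors to the $8n_i$ test points of the seeds, followed by the free points. We call the last $n_i$ coordinates of a vector in $\mathbb F^{9n_i}$ its *free part*.

The set $\Sigma_i$ of *labels* consists of all polynomials of degree at most $D$ on $\mathbb F^{9n_i}$. Its size is constant. A label is *valid* for $v$ if its values at the appropriate basis vectors pass the test of the first seed of $v$. Its *output* is the value corresponding to $z_1$ of that seed. The *honest label* $T_w\circ M_v$ is always valid.

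For $i<j$, we sample a *subview* $u$ in layer $i$ of a view $v$ in layer $j$ as follows.

1. Choose $n_i$ distinct seed positions of $v$ in random order, and give those seeds to $u$.
2. Choose $t_1,\dots,t_{n_i}\in\mathbb F^{9n_j}$ uniformly, subject to their free parts being linearly independent. The free points of $u$ are $M_vt_1,\dots,M_vt_{n_i}$.
3. Draw a fresh tag.

The choices in steps 1 and 2 define a linear map $\iota$ with $M_u=M_v\iota$. The projection $\pi(\sigma)=\sigma\circ\iota$ sends honest labels to honest labels. If $v$ is uniform, then $u$ is uniform, even conditionally on $\iota$.

**Lemma B.2 (Mixing).** Let $v$ be uniform, and let $G$ be a real function on layer $i$.

1. If $\mathbb EG=0$, then $\mathbb E\big(\mathbb E[G(u)\mid v]\big)^2\le\gamma^2\,\mathbb EG^2$.
2. If $G$ has mean zero given the first free point of $u$, then $\mathbb E\big(\mathbb E[G(u)\mid v,t_1]\big)^2\le\gamma^2\,\mathbb EG^2$.

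*Proof.* Each left side equals $\mathbb E[G(u)G(u')]$ for two subviews of $v$. They are sampled independently, except that they share $t_1$ in item 2.

Their seed positions overlap with probability at most $n_i^2/n_j\le\gamma^2/3$. Their free parts, counting a shared $t_1$ once, are linearly dependent with probability at most $q^{2n_i-n_j}\le1/q$.

Condition on $\iota$ and $\iota'$. If neither event occurs, then $u$ and $u'$ are independent in item 1, and independent given their common first free point in item 2. The conditional expectation is then zero. Otherwise it is at most $\mathbb EG^2$, by Cauchy–Schwarz. ∎

A *collision* at $v$ is a pair of distinct valid labels with the same output. In the next two lemmas, a collision $(\sigma_v,\sigma_v')$ is chosen arbitrarily at some of the views of a layer $j\ge1$. Events about the collision count as false at the other views.

**Lemma B.3.** Fix $\varepsilon_1>0$, and let $q$ be sufficiently large in terms of $D$ and $\varepsilon_1$. For all $a,a':\mathbb F^N\to\mathbb F$, with $v$ and $t\in\mathbb F^{9n_j}$ uniform,
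$$\Pr\big[\sigma_v(t)=a(M_vt)\ \text{and}\ \sigma_v'(t)=a'(M_vt)\big]\le\varepsilon_1.$$

*Proof.* Take $\varepsilon'$ from the low-degree test with parameter $\varepsilon_1/4$. Let $\mathcal P$ be the set of polynomials of degree at most $D$ having agreement at least $\varepsilon'/2$ with $a$. Distinct polynomials have agreement at most $D/q$. Inclusion–exclusion therefore gives $|\mathcal P|\le4/\varepsilon'$ for large $q$.

Call a point $p$ *explained* if $a(p)=P(p)$ for some $P\in\mathcal P$. Replace the values of $a$ at explained points by independent uniform values, obtaining $\tilde a$. Any fixed polynomial matches $\tilde a$ at fewer than $\varepsilon'q^N/2$ unexplained points. By Hoeffding's inequality, the same bound holds for explained points except with probability $\exp(-\Omega(q^N))$. There are only $q^{O(N^D)}$ polynomials, so we can fix $\tilde a$ having agreement below $\varepsilon'$ with all of them. Its expected best agreement on a random line is then below $\varepsilon_1/4$.

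Draw another uniform vector $t'$. Except with probability $3/q$, the map $s\mapsto M_v(t+st')$ parametrizes a uniform line. The function $s\mapsto\sigma_v(t+st')$ has degree at most $D$. Hence
$$\Pr[\sigma_v(t)=\tilde a(M_vt)]\le\varepsilon_1/4+3/q.$$
A label outside $\mathcal P\circ M_v$ agrees at $t$ with some member of that set with probability at most $|\mathcal P|D/q$. Separating explained and unexplained points gives
$$\Pr\big[\sigma_v(t)=a(M_vt),\ \sigma_v\notin\mathcal P\circ M_v\big]\le\frac{\varepsilon_1}4+\frac{3+|\mathcal P|D}{q}.$$
The same holds for $\sigma_v'$ and $a'$, with a set $\mathcal P'$.

Finally, fix $P\in\mathcal P$ and $P'\in\mathcal P'$. By Lemma B.1, the pair $(P\circ M_v,P'\circ M_v)$ is a collision with probability at most $5D/q$. Here we use item 2 if either polynomial is not of the form $T_w$, and item 3 otherwise. Summing over the pairs gives a total of $\varepsilon_1/2+O_{D,\varepsilon'}(1/q)$, which is at most $\varepsilon_1$. ∎

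**Lemma B.4 (Collisions Are Inconsistent with Short Lists).** Let $q$ be as in Lemma B.3. Give each view $u$ in a layer $i<j$ a list $\mathcal L_u$ of at most $H$ labels. Then
$$\Pr\big[\pi(\sigma_v),\pi(\sigma_v')\in\mathcal L_u\big]\le H\gamma+H^2(\varepsilon_1+1/q).$$

*Proof.* For $y\in\mathbb F^2$, let $G_y(u)$ indicate that both entries of $y$ occur as values of labels in $\mathcal L_u$ at the first free basis vector. Then $\sum_yG_y\le H^2$. Let $\bar G_y(p)$ be the mean of $G_y$ over the views with first free point $p$.

Put $y^*=(\sigma_v(t_1),\sigma_v'(t_1))$, which is determined by $(v,t_1)$. The probability in question is at most $\mathbb EG_{y^*}(u)$. Apply item 2 of Lemma B.2 to each $G_y-\bar G_y$:
$$\mathbb E\big[G_{y^*}(u)-\bar G_{y^*}(M_vt_1)\big]\le\Big(\sum_y\mathbb E\big(\mathbb E[G_y-\bar G_y\mid v,t_1]\big)^2\Big)^{1/2}\le H\gamma.$$

For each $p$, draw $(a(p),a'(p))$ so that it equals $y$ with probability at least $\bar G_y(p)/H^2$. The law of $t_1$ is within $1/q$ of uniform in total variation. Averaging Lemma B.3 over $a$ and $a'$ gives $\mathbb E\bar G_{y^*}(M_vt_1)\le H^2(\varepsilon_1+1/q)$. ∎

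### B.4 The Parity Checks

Fix a rational $\eta\in(0,1/10)$, and choose the constants in this order:
$$h=\lceil8/\eta^2\rceil,\qquad L=\lceil2^h/\eta\rceil,\qquad\varepsilon=\frac{\eta}{24L},\qquad K\in\mathbb N\text{ with }(1-2\eta)^K\le\varepsilon,$$
$$H=K/\varepsilon^2,\qquad\gamma=\frac{\varepsilon}{4H},\qquad\varepsilon_1=\frac{\varepsilon}{4H^2}.$$
Then take $q$ sufficiently large.

A *variable* is a pair $(v,\phi)$, where $v$ is a view in some layer $i$ and $\phi:\Sigma_i\to\{\pm1\}$. Choose the tag sets so that all layers have equally many variables. The total number is $d_0=2^{\Theta(N)}$. Define
$$x^w(v,\phi)=\phi(T_w\circ M_v).$$

A *check* consists of three variables $(u,\phi),(v,\psi),(v,\psi')$ and a target sign $b$. It is sampled as follows.

1. Draw $r\in\{0,\dots,h-1\}$ and $i_0\in\mathbb Z_L$ uniformly. Independently draw $i$ from the left window $\{i_0-2^r,\dots,i_0-1\}$ and $j$ from the right window $\{i_0,\dots,i_0+2^r-1\}$, both uniformly. Reduce them to $\{0,\dots,L-1\}$. Note that $i\ne j$.
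2. Draw $v$ uniformly in layer $j$. Draw $\phi:\Sigma_i\to\{\pm1\}$ and $\psi:\Sigma_j\to\{\pm1\}$ uniformly.
3. If $i>j$, draw $u$ in layer $i$ and $\psi'$ independently and uniformly, and put $b=1$.
4. If $i<j$, draw a subview $u$ of $v$ and a uniform function $\vartheta:\mathbb F\to\{\pm1\}$. Draw independent signs $\mu(\sigma)$, equal to $-1$ with probability $\eta$ if $\sigma$ is valid and with probability $1/2$ otherwise. Put
$$\psi'(\sigma)=\psi(\sigma)\,\phi(\pi(\sigma))\,\vartheta(\mathrm{output}(\sigma))\,\mu(\sigma),\qquad b=\vartheta\big(\mathrm{output}(T_w\circ M_v)\big).$$

List the outcomes with multiplicity, so that a random check is a uniform member of a list of length $m_0=\mathrm{poly}(d_0)$. We record three facts.

- Each of the three variables of a random check is uniformly distributed.
- The variables do not depend on $w$, and the targets are computable from $\mathsf F(w)$.
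- For every $w$, the product of the three entries of $x^w$ equals $b$ on at least a $1-2\eta$ fraction of the checks.

For the last fact, step 3 occurs with probability at most $2^h/L\le\eta$. In step 4, the product equals $b\,\mu(T_w\circ M_v)$.

### B.5 The Condition Number

**Lemma B.5.** Let $f$ assign a number in $[-1,1]$ to each variable, and let $\bar y$ be the average of $y=1-f$. If $f_1,f_2,f_3$ are the values of $f$ on a random check, then
$$\big(\tfrac34-3\eta\big)\bar y\le1-\mathbb E[f_1f_2f_3]\le3\bar y.$$

*Proof.* Put $y_k=1-f_k$. Consider three independent events with probabilities $y_k/2$. An odd number of them occur with probability $(1-f_1f_2f_3)/2$. Consequently
$$y_1\big(1-\tfrac12y_2-\tfrac12y_3\big)\le1-f_1f_2f_3\le y_1+y_2+y_3.\tag{1}$$
This proves the upper bound. For the lower bound we distinguish two cases.

**Case 1: $\bar y\le1/(8L)$.** The mean $\bar y_i$ of $y$ on each layer $i$ is at most $1/8$. Let $y(v)$ be the mean of $y(v,\cdot)$. Given the views, $\phi$ is independent of each one of $\psi$ and $\psi'$. Use item 1 of Lemma B.2 if $i<j$, and independence of the views if $i>j$. For $k=2,3$ this gives
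$$\mathbb E[y_1y_k\mid i,j]=\mathbb E[y(u)y(v)\mid i,j]\le\bar y_i\bar y_j+2\gamma\sqrt{\bar y_i\bar y_j}\le\tfrac18\bar y_i+\gamma(\bar y_i+\bar y_j).$$
So $\mathbb E[y_1y_k]\le\bar y/4$, and (1) gives the lower bound $3\bar y/4$.

**Case 2: $\bar y>1/(8L)$.** Expand
$$f(v,\psi)=\sum_{S\subseteq\Sigma_j}\hat f_v(S)\prod_{\sigma\in S}\psi(\sigma).$$
Let $a_j$ and $s_j$ be the averages of $\hat f_v(\emptyset)$ and $\hat f_v(\emptyset)^2$ over layer $j$. Then $a_j^2\le s_j\le1$. We first prove
$$\mathbb E[f_1f_2f_3\mid i,j]\le a_is_j+3\varepsilon.\tag{2}$$

If $i>j$, the left side equals $a_is_j$. If $i<j$, averaging over $\phi,\psi,\vartheta,\mu$ gives
$$\sum_S\hat f_v(S)^2\,\hat f_u(\pi_2(S))\,\Lambda_v(S).$$
Here $\pi_2(S)$ is the set of labels with an odd number of preimages in $S$. The factor $\Lambda_v(S)$ is $(1-2\eta)^{|S|}$ if all labels in $S$ are valid and each output occurs an even number of times. Otherwise it is zero. In particular, every nonempty $S$ with $\Lambda_v(S)\ne0$ contains a collision.

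By Lemma B.2, the term $S=\emptyset$ has expectation at most $a_is_j+\gamma$.

For each $v$, choose a nonempty set $S_v$ maximizing $\Lambda_v(S)\,\mathbb E[|\hat f_u(\pi_2(S))|\mid v]$. Since $\sum_S\hat f_v(S)^2\le1$, the other terms contribute at most
$$\mathbb E\big[\Lambda_v(S_v)\,|\hat f_u(\pi_2(S_v))|\big].\tag{3}$$
Let $\mathcal L_u$ be the union of all sets $R$ with $|R|\le K$ and $|\hat f_u(R)|>\varepsilon$. By Parseval's identity, $|\mathcal L_u|\le H$.

The integrand in (3) is at most 1. It is at most $\varepsilon$ unless $|S_v|\le K$ and $S_v$ contains a collision. For each such $v$, fix one collision in $S_v$. The integrand can then exceed $\varepsilon$ in only two ways.

- The projection $\pi$ is not injective on $S_v$. Evaluating the labels at $t_1$ shows that this has probability at most $(K^2D+1)/q$.
- Both labels of the collision project into $\mathcal L_u$. By Lemma B.4, this has probability at most $\varepsilon/2+H^2/q$.

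Thus (3) is at most $2\varepsilon$ for large $q$, which proves (2).

Now condition on $(r,i_0)$. Let $a$ and $a'$ be the means of the layer averages $a_i$ over the left and right windows. Let $s$ be the mean of $s_j$ over the right window, so that $a'^2\le s\le1$. Since $i$ and $j$ are conditionally independent, $a_is_j$ has conditional mean $as$. We claim that
$$1-as\ge\big(\tfrac34-\eta\big)(1-a)-\frac{(a-a')^2}{\eta}.\tag{4}$$
If $a\ge0$, this follows from $1-as\ge1-a$. If $a<0$, then
$$1-as\ge1-aa'^2\ge1-a^3-2|a-a'|\ge\tfrac34(1-a)-\eta-\frac{(a-a')^2}\eta,$$
and $\eta\le\eta(1-a)$. This proves (4).

It remains to compare the two windows. Let $E_r$ be the mean square of the average of $y$ over a uniform cyclic window of $2^r$ layers. The left and right windows together form a window of twice the length, so
$$E_r-E_{r+1}=\tfrac14\,\mathbb E[(a-a')^2\mid r].$$
Also $E_0\le2\bar y$. Summing over $r$ gives $\mathbb E(a-a')^2\le8\bar y/h\le\eta^2\bar y$.

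Finally, $\mathbb E(1-a)=\bar y$. By (2) and (4),
$$1-\mathbb E[f_1f_2f_3]\ge\big(\tfrac34-2\eta\big)\bar y-3\varepsilon\ge\big(\tfrac34-3\eta\big)\bar y,$$
where we used $3\varepsilon=\eta/(8L)<\eta\bar y$. ∎

### B.6 Proof of Theorem 4.2

**The map.** Split the data into $d_0$ cells $x_e\in\mathbb R^B$, one for each variable $e$, so that $d=d_0B$. For the binary prior take $B=1$. For the Gaussian prior take $B=\lceil\log^2d_0\rceil$ and
$$\mathcal X=\{x:\ (1-\eta)B\le\|x_e\|^2\le(1+\eta)B\text{ for all }e\}.$$
This set has probability $1-o(1)$, by the chi-squared tail bound and a union bound.

Write $x_e=R_e\xi_e$, with $R_e>0$ and $\|\xi_e\|=1$. The vector $g(x)$ lists the radii $R_e$ and, for each check $(e_1,e_2,e_3)$, the tensor
$$\sqrt{d/m_0}\;\xi_{e_1}\otimes\xi_{e_2}\otimes\xi_{e_3}.$$

**Condition number.** For $x,x'\in\mathcal X$, put $f(e)=\langle\xi_e,\xi_e'\rangle$. Then
$$\|x-x'\|^2=\|R-R'\|^2+2\sum_eR_eR_e'\,(1-f(e)),$$
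$$\|g(x)-g(x')\|^2=\|R-R'\|^2+2d\,\big(1-\mathbb E[f_1f_2f_3]\big).$$
Each $R_eR_e'$ lies between $(1-\eta)B$ and $(1+\eta)B$. By Lemma B.5 we may take
$$c_a^2=\frac{3/4-3\eta}{1+\eta},\qquad c_b^2=\frac3{1-\eta}.$$
Thus $\kappa=2+O(\eta)$.

**The protector.** The protector draws a uniform $w\in\{0,1\}^n$. It negates the tensor of each check on which the parity of $x^w$ differs from the target $b$. At most a $2\eta$ fraction of the tensors change, so $\|W-g(x)\|^2\le8\eta d$.

Define $z$ by $z_e=x^w(e)\,x_e$. Then $W$ is obtained from $g(z)$ by multiplying each tensor by its target. Both priors are invariant under sign changes of cells, so $z$ follows the prior and is independent of $w$. Hence $W$ can be simulated from $\mathsf F(w)$ and an independent sample $z$.

**Privacy.** Suppose that, for infinitely many $n$, an efficient attacker achieves
$$\|\hat X-X\|^2\le(1-\eta)\|X\|^2\tag{5}$$
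with probability greater than $\eta$. Project each cell of $\hat X$ onto the ball of radius $\sqrt{2B}$. This does not increase the error. We use the attacker to invert $\mathsf F$.

Given $\mathsf F(w)$, sample $z$, simulate $W$, and run the attacker. Put
$$f(e)=\frac{\langle\hat X_e,z_e\rangle}{2B}\in[-1,1].$$
On the event (5) we have $2\langle\hat X,X\rangle\ge\eta\|X\|^2$. For a uniform view $v$ in a uniform layer, it follows that
$$\mathbb E_v\,\hat f_v(\{T_w\circ M_v\})=\mathbb E_e\big[f(e)\,x^w(e)\big]=\frac{\langle\hat X,X\rangle}{2d}\ge\frac\eta8.$$

Build a table $a:\mathbb F^N\to\mathbb F$ as follows. For each $p$, draw a uniform layer and a uniform view $v$ in it whose first free point is $p$. Choose each label $\sigma$ with probability at least $\hat f_v(\{\sigma\})^2$, which Parseval's identity allows. Let $a(p)$ be the value of the chosen label at the first free basis vector.

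If the chosen label is honest, then $a(p)=T_w(p)$. By Jensen's inequality, on the event (5) the expected agreement of $a$ with $T_w$ is at least $\eta^2/64$. The agreement is therefore at least $\eta^2/128$ with probability at least $\eta^2/128$.

For large $q$, list decoding then produces a list that contains $T_w$ with probability at least $1/2$. Read a candidate from each table, and check it by evaluating $\mathsf F$. This recovers $w$ with probability at least $\eta^3/256$, using circuits of size $\mathrm{poly}(d)=2^{o(n^{c_0})}$. That contradicts Assumption 4.2.

So (5) has probability at most $\eta$ for all large $n$. Since $\|X\|^2$ lies between $(1-\eta)d$ and $(1+\eta)d$, we also get $\epsilon_p=O(\eta)$. Choosing $\eta$ small in terms of $\beta$ gives all three conclusions. ∎

## Appendix C. Analysis for Proposition 4.3

*Proof.* If both $x$ and $x'$ can produce $W$, then
$$c_a\|x-x'\|\le\|g(x)-W\|+\|W-g(x')\|\le2\delta c_b\sqrt d.$$
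This is the first claim. If $\delta\le1/10$ and $\kappa\le2.1$, every preimage of $W$ therefore gives an estimate with squared error below $d/4$. Conclusion 3 of Theorem 4.2 bounds the probability of finding one by $\beta$. ∎

**Remark.** A specific conjecture gives a simpler defense for the binary prior. Let $g$ list $m=\lceil12\eta^{-2}d\ln d\rceil$ independent uniform three-bit parities, scaled by $\sqrt{d/m}$. For inputs at Hamming distance $k$, a parity differs with probability
$$\frac{1-(1-2k/d)^3}{2}\in\Big[\frac{3k}{4d},\frac{3k}d\Big].$$
By the Chernoff bound, the number of differing parities is within a factor $1\pm\eta$ of its mean except with probability $2d^{-3k}$. There are at most $d^k$ difference patterns of weight $k$, so $\kappa\le2+O(\eta)$ with high probability.

Flipping each output independently with probability $\eta$ costs relative distortion $O(\sqrt\eta)$. If noisy random three-bit parities are pseudorandom at this density, a conjecture of the kind introduced in [16], then the release is indistinguishable from random signs. Theorem 4.2 shows that the location of the threshold does not depend on that conjecture.
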